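\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\EAU}{\mathrm{EAU}}
\newcommand{\Gap}{\mathrm{Gap}}

\title{Does Every Model That Generalizes Reveal Its Training Labels?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Label privacy is commonly measured by an attacker's advantage over the Bayes classifier, on the premise that any accurate model lets the attacker infer its training labels anyway. This premise is not obvious, since a learner can erase its predictions on the training set at almost no cost in test accuracy. In this work, we determine how much an arbitrary learner can hide. The premise is false if the attacker sees only the model and the training features, and, under the LPN assumption, if the attacker is efficient. It is true for an unbounded attacker with access to unlabeled features. For every learner with $k$ classes, an attack that uses no labels comes within $\eta$ of the test accuracy on every distribution, at all but $O((1+\log\log k)/\eta^2)$ dyadic scales of the sample size. At every sample size, test error $\alpha$ implies an attack with error $O(\alpha\sqrt{\log(k/\alpha)})$. Neither result assumes a hypothesis class, stability or privacy. Finally, we construct learners that match both bounds up to constant factors.
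\end{abstract}

\section{INTRODUCTION}

Label differential privacy (label-DP) \citep{chaudhuri,ghazi} protects the labels of a training set whose features are public. It does not stop an adversary from guessing those labels. Running the trained model on the public features, known as the \emph{simple prediction attack} (SPA), often recovers most of them \citep{busa21}. \citet{wu} argued that this is no defect of label-DP, because every model that generalizes is open to such a label inference attack (LIA). They therefore gave up on bounding attack accuracy and bounded the attacker's \emph{advantage} over the Bayes classifier. Later work on auditing builds on this measure \citep{busa24}.

The premise of this argument was left unproved. For an attacker with no prior, the impossibility theorem of \citet{wu} exhibits one learner that leaks, on a domain with two points. The premise is also immediate for models whose training and test accuracies agree. But a learner that wants to hide its labels will not release such a model. It can overwrite its predictions on the training features, which defeats the SPA and barely changes the test accuracy. It can go on to blank out whole regions, add noise, or plant decoys. If some defense of this kind worked, labels could be protected in absolute terms, and advantage would be a needlessly weak goal.

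In this paper, we determine what such defenses can achieve. We first show that two kinds of adversary can be defeated completely. In the priorless threat model of \citet{wu}, a model can have vanishing test error while every attack has accuracy $1/2+o(1)$ on binary labels (Theorem~\ref{thm:nomarginal}). Under the learning parity with noise (LPN) assumption, a model with arbitrarily small constant test error can do the same to every efficient attack (Theorem~\ref{thm:lpn}).

Our main results show that the premise does hold against an unbounded adversary who knows the feature distribution, or has polynomially many unlabeled samples from it. For every learner with $k$ classes, there is an attack whose accuracy, averaged over any $b$ sample sizes at different dyadic scales, satisfies
\[
\text{attack accuracy}\ \ge\ \text{test accuracy}-O\Big(\sqrt{(1+\log\log k)/b}\Big)
\]
for every conditional label distribution (Theorem~\ref{thm:main}). Labels may be arbitrarily noisy, and the bound does not depend on the feature space or the complexity of the model. A learner can thus open a gap only at a bounded number of scales. Even at those scales, an accurate model hides little. At every sample size, test error at most $\alpha$ implies
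\[
\text{attack error}\ \le\ O\Big(\alpha\sqrt{\log(k/\alpha)}\Big)
\]
(Theorem~\ref{thm:accurate}).

We prove matching lower bounds for both results (Theorems~\ref{thm:lbmain} and~\ref{thm:lbaccurate}). In particular, the factors $\log\log k$ and $\sqrt{\log(k/\alpha)}$ are necessary. Even with binary labels, a learner can make its own training labels harder to predict than fresh labels by an unbounded factor, and the order of that factor is exactly $\sqrt{\log(1/\alpha)}$.

\section{PRELIMINARIES}

\paragraph{Notations.} The label space $\calY$ has $k\ge2$ elements. The feature space $\calX$ is finite. No bound depends on $|\calX|$, and Section~\ref{sec:samples} removes the finiteness assumption. A data distribution $\calD$ on $\calX\times\calY$ has feature marginal $P$, and $S=(X,\by)\sim\calD^n$ is the training set. For a classifier $h:\calX\to\calY$, we write $\err_\calD(h)$ and $\err_S(h)$ for its zero-one error on $\calD$ and on $S$. Entropy $H$, mutual information $I$ and divergence $\KL$ are in nats. A \emph{prior} is a finitely supported probability distribution. We put
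\[
\lambda=1+\lfloor\log_2\log_2k\rfloor,\qquad\text{so that}\qquad 2^{\lambda-1}\le\log_2k<2^\lambda .
\]
The $j$th \emph{scale}, for $j\ge1$, is the set of integers in $[2^{j-1},2^j)$. A set of sample sizes is \emph{separated} if it has at most one element in each scale.

\paragraph{Learners.} A learner $\calM$ is any randomized map that takes training sets of each size $n$ to classifiers $h$. Its behavior at different sizes need not be related. Its test error and test accuracy are
\[
\Err_n(\calD)=\E\,\err_\calD(\calM(S)),\qquad \Acc_n(\calD)=1-\Err_n(\calD).
\]
Our attacks also apply to any richer release from which $h$ can be computed.

\paragraph{Change of measure.} We use the Donsker--Varadhan inequality: for distributions $\mu,\nu$ and a function $\psi$,
\begin{equation}\label{eq:dv}
\E_\mu\psi-\KL(\mu\|\nu)\le\ln\E_\nu e^\psi,
\end{equation}
with equality when $\mu\propto\nu e^\psi$.

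\section{DOES GENERALIZATION ALONE ENABLE LABEL INFERENCE?}

\subsection{Label Inference against Arbitrary Learners}

\paragraph{Threat model.} An attack $\calA$ outputs a guess $\hat\by\in\calY^n$. It may use:
\begin{enumerate}
\item the released classifier $h$ and the description of $\calM$;
\item the training features $X$;
\item (optional) the feature marginal $P$.
\end{enumerate}
The first two items form the \emph{priorless} setting of \citet{wu}, with the learning algorithm taken to be public. All three form the \emph{known-marginal} setting. In neither setting does the attack receive a labeled example or the conditional distribution $\calD(\cdot|x)$. When we construct learners that hide labels, we draw $\calD$ from a prior and let the attack know that prior.

\paragraph{The gap.} We measure an attack by its expected attack utility (EAU) with zero-one utility, here averaged over $X$ as well:
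\[
\EAU_n(\calA,\calD)=\E\Big[\frac1n\sum_{i=1}^n\mathbf 1\{\hat\by_i=\by_i\}\Big],\qquad
\Gap_n(\calA,\calD)=\Acc_n(\calD)-\EAU_n(\calA,\calD).
\]
The premise under study says that some attack makes the gap small.

\subsection{Accurate Models That Hide Their Labels}

In the priorless setting the gap can approach $1/2$. The idea is that a model has to be accurate only on the support of $P$, and the labels may tell the learner more about that support than the features tell the adversary. We implement this with the secret sharing scheme of \citet{shamir}.

\begin{theorem}\label{thm:nomarginal}
For every sufficiently large $n$, there are a prior over distributions with binary labels and a polynomial-time learner such that $\Err_n(\calD)=O(\log^2n/n)$ for every $\calD$ in the support of the prior, while every priorless attack has $\E_\calD\EAU_n(\calA,\calD)\le1/2+O(\log^2n/n)$.
\end{theorem}

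\begin{proof}
Let $s=\lceil3\log_2n\rceil$, let $\F$ be the field with $2^s$ elements, and let $\gamma=s\ln(n)/n$.

\emph{Data construction.} Draw a uniform polynomial $p$ over $\F$ of degree at most $n$ and a uniform bit $c$. A feature is a triple $(u,p(u),t)$. Here $u$ is uniform in $\F\setminus\{0\}$, and independently $t=0$ with probability $1-\gamma$ and $t$ is uniform in $[s]$ otherwise. The label is $c$ if $t=0$, and the $t$th bit of $p(0)$ otherwise.

\emph{Learner.} Let $G$ be the event that the training values $u_i$ are distinct and every $t\in\{0,\dots,s\}$ occurs. It is determined by $X$ and fails with probability $O(s/n)$. Outside $G$ the learner outputs the zero classifier. On $G$ it reads off $c$ and $p(0)$, and draws $\phi:\F\to\{0,1\}$ uniformly among the balanced functions with $\phi(p(0))=c$. For $u\notin\{u_1,\dots,u_n\}$ it sets $h(u,v,t)=\phi(r)$, where $r$ is the value at $0$ of the polynomial of degree at most $n$ through $(u,v)$ and the $n$ training pairs. Elsewhere $h=0$.

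On $G$, a fresh feature with a new value of $u$ gives $r=p(0)$, so it is classified correctly if $t=0$. The test error is therefore at most $\gamma+O(s/n)$.

Given $X\in G$, the pair $(p(0),c)$ is uniform on $\F\times\{0,1\}$. For either value of $c$, each balanced function is compatible with exactly half of the values of $p(0)$. So $\phi$ is uniform among balanced functions given $(X,c)$. As $h$ is a function of $(X,\phi)$, the bit $c$ is uniform given $(X,h)$. The same is clear outside $G$. Hence the expected EAU is at most $1/2+\gamma/2$.
\end{proof}

A single fresh unlabeled feature breaks this defense with high probability, which motivates the known-marginal setting. There, a second obstacle is computation. The decisional LPN assumption with noise rate $\alpha\in(0,1/2)$ \citep{bfkl} states that, for every polynomial $N(d)$, no polynomial-time algorithm distinguishes $(A,As+e)$ from $(A,z)$ with non-negligible advantage. Here $A\in\F_2^{N\times d}$, $s\in\F_2^d$ and $z\in\F_2^N$ are uniform, and $e$ has independent Bernoulli$(\alpha)$ entries.

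\begin{theorem}\label{thm:lpn}
Assume decisional LPN with noise rate $\alpha$, and let $n=n(d)\ge2d$ be a polynomial. There is a random learning problem with binary labels and a public feature marginal, and a polynomial-time learner with expected test error at most $\alpha+o(1)$, against which every polynomial-time attack has expected EAU at most $1/2+o(1)$ as $d\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:lpn}. Any general theorem must therefore give the adversary both information about the feature distribution and, assuming LPN, superpolynomial time. We show next that these two resources suffice.

\section{UNLABELED FEATURES PROVABLY EXPOSE TRAINING LABELS}

Fix a marginal $P$ and a learner $\calM$, and let $\calP$ be the set of all distributions on $\calX\times\calY$ with marginal $P$. The following lemma lets us design an attack for a known prior and then discard the prior.

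\begin{lemma}\label{lem:minimax}
For each $\omega$ in an arbitrary set, let $\Phi(\calA,\omega)$ be an affine function of the transition probabilities of $\calA$ at finitely many sample sizes. Suppose that for every prior on $\omega$, some attack has $\E_\omega\Phi(\calA,\omega)\le0$. Then a single attack has $\Phi(\calA,\omega)\le0$ for all $\omega$.
\end{lemma}

\begin{proof}
Attacks form a product of finite-dimensional simplices, which is compact, and each constraint $\Phi(\calA,\omega)\le0$ is closed. By von Neumann's minimax theorem, any finitely many constraints can be met together. By compactness, all of them can.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for every $P$, every learner $\calM$ and every integer $b\ge1$, some known-marginal attack $\calA$ satisfies
\[
\frac1b\sum_{n\in B}\Gap_n(\calA,\calD)\le C\sqrt{\frac\lambda b}
\]
for every $\calD\in\calP$ and every separated set $B$ of $b$ sample sizes.
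\end{theorem}

The attack turns $h$ into a new classifier $g$ and runs the SPA with $g$. We need $g$ to keep the test accuracy of $h$, while carrying so little information about $S$ that it cannot be unusually wrong there. We build $g$ from imagined labeled examples, drawn from their posterior given $h$. We use many short sequences of such examples and few long ones, as in multilevel Monte Carlo \citep{giles}.

We first analyze one sample size. Let $(\calD,U)$ be drawn from a prior, where $\calD\in\calP$ and $U$ is an auxiliary variable with at most $K$ values. The attack does not observe $U$. Given $(\calD,U)$, let $Z_t=(x_t,y_t)$, $t\ge1$, be independent samples from $\calD$, also independent of $S$. For functions $\calX\to\mathbb R^k$, write $\langle f,f'\rangle=\E_{x\sim P}[f(x)\cdot f'(x)]$, with norm $\|\cdot\|$. Put $\theta(x)=\calD(\cdot|x)$ and
\[
f_t=\E[\theta\mid U,Z_{\le t}],\qquad Q_t=\E\|\theta-f_t\|^2,\qquad L_t=H(y_{t+1}\mid x_{t+1},U,Z_{\le t}).
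\]
Thus $Q_t\in[0,1]$ and $L_t\in[0,\ln k]$ are Bayesian learning curves for the square and logarithmic losses. Both are nonincreasing in $t$, since the samples are exchangeable and further conditioning cannot increase either quantity.

\begin{lemma}\label{lem:one}
For all integers $m_0\ge\dots\ge m_R\ge0$ and $T_0,\dots,T_R\ge1$, some attack satisfies $(\E_\calD\Gap_n(\calA,\calD))_+^2\le5(\delta^2+\sigma^2+J/n)$, where
\begin{gather*}
\delta^2=Q_{m_0}-Q_{m_0+n},\qquad
\sigma^2=\sum_{s<R}\frac{Q_{m_{s+1}}-Q_{m_s}}{T_s}+\frac1{T_R},\\
J=\sum_{s\le R}T_s\Big(\ln K+\sum_{0\le t<m_s}(L_t-L_{t+n})\Big).
\end{gather*}
\end{lemma}

\begin{proof}
\emph{The attack.} Let $W_s=(U,Z_{\le m_s})$. Define $\Delta_s(W_s)=f_{m_s}-f_{m_{s+1}}$ for $s<R$ and $\Delta_R(W_R)=f_{m_R}$. These sum to $f_{m_0}$. Given $h$, the attack draws $T_s$ copies $W_{s,1},\dots,W_{s,T_s}$ from the conditional law of $W_s$ given $h$, for each $s$, with all copies independent. It sets
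\[
\hat r=\sum_{s\le R}\frac1{T_s}\sum_{i=1}^{T_s}\Delta_s(W_{s,i}),\qquad g(x)=\arg\max_y\hat r(x)_y,
\]
breaking ties by a fixed rule, and outputs the values of $g$ on $X$.

The conditional mean of $\hat r$ given $h$ is $r=\E[f_{m_0}\mid h]$. Since $(f_t)$ is a martingale, $\E\|\Delta_s\|^2=Q_{m_{s+1}}-Q_{m_s}$ for $s<R$. Also $\|\Delta_R\|\le1$. Adding the conditional variances gives $\E\|\hat r-r\|^2\le\sigma^2$.

\emph{Test error of $g$.} Let $v(x)=e_{h(x)}-e_{g(x)}$, where $e_y$ is a standard basis vector. Then
\[
\|v\|\le\sqrt2,\qquad\langle v,\theta\rangle=\err_\calD(g)-\err_\calD(h),\qquad\langle v,\hat r\rangle\le0 .
\]
Let $f^+=\E[\theta\mid W_0,S]$. As $S$ consists of $n$ further samples, $\E\|f^+-f_{m_0}\|^2=\delta^2$. Given $S$, the function $v$ is independent of $(\theta,W_0)$, so $\E\langle v,\theta\rangle=\E\langle v,f^+\rangle$. Given $h$, it is independent of $W_0$, so $\E\langle v,f_{m_0}\rangle=\E\langle v,r\rangle$. Therefore
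\begin{equation}\label{eq:test}
\E[\err_\calD(g)-\err_\calD(h)]\le\E\langle v,f^+-f_{m_0}\rangle+\E\langle v,r-\hat r\rangle\le\sqrt2(\delta+\sigma).
\end{equation}

\emph{Training error of $g$.} Consider a reference experiment in which every copy $W_{s,i}$ is drawn from the unconditional law of $W_s$, independently of everything else. The divergence of the true joint law of $(\calD,S,h,(W_{s,i}))$ from the reference law is $\sum_sT_sI(W_s;h)$. By data processing and the chain rule,
\[
I(W_s;h)\le I(W_s;S)\le\ln K+\sum_{t<m_s}I(Z_{t+1};S\mid U,Z_{\le t})=\ln K+\sum_{t<m_s}(L_t-L_{t+n}).
\]
The last step uses that $x_{t+1}$ is independent of $(U,Z_{\le t},S)$, which holds because the marginal is fixed. So the divergence is at most $J$.

In the reference experiment $g$ is independent of $(\calD,S)$, and Hoeffding's lemma gives $\E\exp(\tau(\err_S(g)-\err_\calD(g)))\le\exp(\tau^2/(8n))$ for all $\tau>0$. Applying \eqref{eq:dv} and optimizing $\tau$, as in \citet{xu}, we get
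\[
\E[\err_S(g)-\err_\calD(g)]\le\sqrt{J/(2n)}
\]
in the true experiment. Adding \eqref{eq:test} bounds the expected gap by $\sqrt2\delta+\sqrt2\sigma+\sqrt{J/(2n)}$. The lemma follows by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:minimax}, we may assume that $(\calD,B)$ is drawn from a known prior. Let $p_n=\bbP(n\in B)$. We will find an attack with
\begin{equation}\label{eq:squares}
\sum_np_n\big(\E[\Gap_n(\calA,\calD)\mid n\in B]\big)_+^2\le C^2\lambda .
\end{equation}
Since $\sum_np_n=b$, Cauchy--Schwarz then gives $\E\sum_{n\in B}\Gap_n\le C\sqrt{\lambda b}$, as required.

\emph{Learning curves across scales.} Conditioning on $n\in B$ gives a different prior for each $n$. To relate these priors, let $U_j=B\cap[1,2^j)$. It takes at most $\prod_{i\le j}(2^{i-1}+1)\le e^{j^2}$ values. Let $Q^j_t$ and $L^j_t$ be the two learning curves conditional on the value of $U_j$. They are functions of $U_j$, nonincreasing in $t$. For $t\le2^{j+1}$ define
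\[
q_j(t)=\E\big[Q^j_t-Q^j_{2^{j+1}}\big],\qquad l_j(t)=\E\big[L^j_t-L^j_{2^{j+1}}\big].
\]
We claim that for every integer $i\ge0$,
\begin{equation}\label{eq:telescope}
\sum_{j\ge1}q_j(\lfloor2^{j-i}\rfloor)\le i+1,\qquad\sum_{j\ge1}l_j(\lfloor2^{j-i}\rfloor)\le(i+1)\ln k .
\end{equation}
Put $c_j=\E Q^j_{2^{j+1}}$ for $j\ge1$ and $c_j=1$ for $j\le0$. Then $\E Q^j_{\lfloor2^{j-i}\rfloor}\le c_{j-i-1}$. This is trivial if $j-i-1\le0$, and otherwise holds because $U_j$ determines $U_{j-i-1}$. So the $j$th term of the first sum is at most $c_{j-i-1}-c_j$, and the partial sums telescope to at most $i+1$. The second sum is bounded in the same way, with $\ln k$ in place of $1$.

\emph{One scale.} For $n$ in scale $j$ with $p_n>0$, apply Lemma~\ref{lem:one} to the law of $(\calD,U_j)$ given $n\in B$, with
\[
R=\lfloor j/2\rfloor,\qquad m_s=\lfloor2^{j-\lambda-2s}\rfloor,\qquad T_s=2^s .
\]
The event $n\in B$ is determined by $U_j$, so the curves in the lemma are $\E[Q^j_t\mid n\in B]$ and $\E[L^j_t\mid n\in B]$. All time indices in the lemma are at most $2^{j+1}$, so replacing the later index in each difference by $2^{j+1}$ only increases it. The resulting differences are nonnegative functions of $U_j$ that do not depend on $n$. The events $n\in B$ are disjoint within a scale, and $n\ge2^{j-1}$. Hence scale $j$ contributes to \eqref{eq:squares} at most five times
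\begin{equation}\label{eq:scale}
q_j(m_0)+\sum_{s\ge0}2^{-s}q_j(m_{s+1})+\sum_{s\ge0}2^{s+1-j}\sum_{t<m_s}l_j(t)+6j^22^{-j/2}.
\end{equation}
Here $m_s$ is given by the same formula for all $s$, and the last term accounts for $1/T_R$ and $\sum_{s\le R}T_s\ln(K)/n$.

\emph{Summing over scales.} By \eqref{eq:telescope}, the first term of \eqref{eq:scale} sums over $j$ to at most $\lambda+1$. The second sums to at most $\sum_s2^{-s}(\lambda+2s+3)=2\lambda+10$. The fourth sums to an absolute constant. For the third, split $[0,m_s)$ into the intervals $[\lfloor2^{j-i-1}\rfloor,\lfloor2^{j-i}\rfloor)$ with $i\ge\lambda+2s$. Monotonicity gives
\[
2^{-j}\sum_{t<m_s}l_j(t)\le\sum_{i\ge\lambda+2s}2^{-i}\,l_j(\lfloor2^{j-i-1}\rfloor).
\]
By \eqref{eq:telescope} and $\ln k\le2^\lambda$, the third term sums over $j$ to at most
\[
\sum_{s\ge0}2^{s+1}\ln k\sum_{i\ge\lambda+2s}(i+2)2^{-i}\le4\sum_{s\ge0}2^{-s}(\lambda+2s+3)=8\lambda+40 .
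\]
The total is $O(\lambda)$, which proves \eqref{eq:squares}.
\end{proof}

\begin{corollary}\label{cor:scales}
For every $P$, every learner and every $\eta\in(0,1)$, there is a known-marginal attack such that, for every $\calD\in\calP$,
\[
\EAU_n(\calA,\calD)\ge\Acc_n(\calD)-\eta
\]
for all $n$ outside at most $C^2\lambda/\eta^2$ scales. The same holds with both sides averaged over any prior on $\calP$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:main} with $b=\lfloor C^2\lambda/\eta^2\rfloor+1$. Violations in $b$ different scales would contradict its bound, or the average of that bound over the prior.
\end{proof}

\paragraph{Interpretation of Theorem~\ref{thm:main}.} In the MNIST and CIFAR10 experiments of \citet{wu}, attack accuracy nearly equals test accuracy. Corollary~\ref{cor:scales} shows that no change to the learner can keep the best attack substantially below the test accuracy over many scales. The proof charges a gap of size $\eta$ to a weighted drop of order $\eta^2$ in learning curves whose total drop is bounded.

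The result also complements their upper bound. Suppose an $\varepsilon$-label-DP learner has test accuracy within $\zeta$ of the Bayes accuracy. Outside the exceptional scales, the advantage of our attack lies between $-\zeta-\eta$ and $1-2/(1+e^\varepsilon)$. The upper end is their Theorem~2. The lower end holds whatever privacy definition the learner satisfies.

\subsection{Accurate Models Leak at Every Sample Size}

A deployed model is trained at one sample size, which could be exceptional. The next theorem has no exceptions.

\begin{theorem}\label{thm:accurate}
For every $P$, every learner, every $n$ and every $a\in(0,1/2]$, some known-marginal attack satisfies
\[
1-\EAU_n(\calA,\calD)\le36\sqrt{\ln(k/a)}\,\big(\Err_n(\calD)+a\big)\qquad\text{for all }\calD\in\calP .
\]
In particular, its error is at most $72a\sqrt{\ln(k/a)}$ whenever the test error is at most $a$.
\end{theorem}

\begin{proof}
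By Lemma~\ref{lem:minimax}, we may assume that $\calD$ is drawn from a known prior. Put $\alpha=\E\,\Err_n(\calD)$ and $\ell=\ln(k/a)>1$. The attack draws $(\calD',\by')$ from the conditional law of $(\calD,\by)$ given $(X,h)$, and outputs $\by'$. The joint law of all variables is invariant under exchanging $(\calD,\by)$ with $(\calD',\by')$. For the analysis only, we construct a classifier $g$ that fits both label vectors.

\emph{A common sample.} Let $\xi=\err_\calD(h)$ and $\xi'=\err_{\calD'}(h)$, each with mean $\alpha$. They are the total variation distances of $\calD$ and $\calD'$ from the law of $(x,h(x))$ with $x\sim P$. So the total variation distance $\delta$ between $\calD$ and $\calD'$ has $\E\delta\le2\alpha$, and the event $G=\{\delta\le1/2\}$ fails with probability at most $4\alpha$.

On $G$, let $\Lambda=\min(\calD,\calD')/(1-\delta)$ and $\delta_0=\delta$. Outside $G$, let $\Lambda=\calD$ and $\delta_0=0$. In both cases
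\[
\calD=(1-\delta_0)\Lambda+\Gamma,
\]
where $\Gamma$ is a nonnegative measure of mass $\delta_0$. If $\Upsilon$ is the product of $P$ and the uniform distribution on $\calY$, then $\Gamma\le\calD\le k\Upsilon$.

Draw $W\sim\Lambda^n$. Let $\pi_W$ be the output law of $\calM$ when it is run on $W$ after each entry is independently replaced, with probability $a$, by a draw from $\Upsilon$. Write $d(g,h)=P(g\ne h)$ and $\gamma=n\sqrt\ell$, and draw $g$ from
\[
\rho(g)\propto\pi_W(g)\exp(-\gamma\,d(g,h)).
\]
On $G$, the conditional law of $g$ is symmetric in $\calD$ and $\calD'$. Wherever $\by$ and $\by'$ differ, $g$ is wrong on one of them. By symmetry,
\begin{equation}\label{eq:replica}
1-\E\,\EAU_n(\calA,\calD)\le4\alpha+2\,\E\,\err_S(g).
\end{equation}

\emph{Test error of $g$.} Define $\pi'_W$ like $\pi_W$, but replace each entry with probability $\delta_0$ by a draw from $\Gamma/\delta_0$. By the log-sum inequality, the divergence of this replacement rule from the original one, at a single entry, is at most
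\[
(1-\delta_0)\ln\frac{1-\delta_0}{1-a}+\sum_z\Gamma(z)\ln\frac{\Gamma(z)}{a\Upsilon(z)}\le2a+\delta_0\ell .
\]
Hence $\KL(\pi'_W\|\pi_W)\le n(2a+\delta_0\ell)$. By \eqref{eq:dv}, $\rho$ minimizes $\mu\mapsto\gamma\E_\mu d(\cdot,h)+\KL(\mu\|\pi_W)$. Therefore
\[
\E_\rho d(\cdot,h)\le\E_{\pi'_W}d(\cdot,h)+(2a+\delta_0\ell)/\sqrt\ell .
\]
Averaged over $W$, the law $\pi'_W$ is that of $\calM$ run on a fresh sample from $\calD^n$. Moreover, every classifier $g'$ satisfies
\begin{equation}\label{eq:triangle}
|d(g',h)-\err_\calD(g')|\le\xi .
\end{equation}
So $\E_{\pi'_W}d(\cdot,h)$ has mean at most $2\alpha$. Using \eqref{eq:triangle} again,
\begin{equation}\label{eq:gtest}
\E\,\err_\calD(g)\le3\alpha+2a+2\alpha\sqrt\ell\le5\sqrt\ell\,(\alpha+a).
\end{equation}

\emph{Training error of $g$.} Consider a reference experiment that keeps $(\calD,S,h,\calD',\by')$, but draws $W\sim\calD^n$ and then $g$ from $\rho^*(g)\propto\pi_W(g)\exp(-\gamma\,\err_\calD(g))$. Since $\delta_0\le1/2$, we have $\Lambda^n\le e^{2\delta_0n}\calD^n$. By \eqref{eq:triangle}, $\rho\le e^{2\gamma\xi}\rho^*$. The divergence of the true experiment from the reference is thus at most
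\[
\E[2\delta_0n+2\gamma\xi]\le6\alpha n\sqrt\ell .
\]
In the reference experiment $g$ is independent of $S$ given $\calD$. The inequality $1+(e-1)p\le e^{2p}$ then gives $\E\exp(n\,\err_S(g)-2n\,\err_\calD(g))\le1$. By \eqref{eq:dv} and \eqref{eq:gtest}, in the true experiment
\[
\E\,\err_S(g)\le2\,\E\,\err_\calD(g)+6\alpha\sqrt\ell\le16\sqrt\ell\,(\alpha+a).
\]
Substituting into \eqref{eq:replica} completes the proof.
\end{proof}

\subsection{Known Marginal vs. Unlabeled Samples}\label{sec:samples}

The adversary does not need exact knowledge of $P$ or a full description of $h$. The proof of the following corollary is in Appendix~\ref{app:samples}.

\begin{corollary}\label{cor:samples}
Let $\calX$ be any measurable space and fix $N$. Suppose that at sample size $n\le N$ the adversary does not know $P$, but receives $N-n$ fresh unlabeled features and may evaluate $h$ on them and on $X$. Then, over all data distributions, Theorem~\ref{thm:main} holds for $B\subseteq[N]$ with $2(\max B)^2/N$ added to its bound. Theorem~\ref{thm:accurate} holds with $\Err_n(\calD)$ replaced by $\Err_n(\calD)+2n^2/N$.
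\end{corollary}

\section{MATCHING LOWER BOUNDS}

We now construct learners that hide as much as Theorems~\ref{thm:main} and~\ref{thm:accurate} allow. In both constructions, some training labels serve as a key that tells the learner about the rest of the distribution. The learner can then predict well without echoing the other labels.

\subsection{Hiding Labels at Many Scales}

\begin{theorem}\label{thm:lbmain}
There is an absolute constant $c>0$ with the following property. For all $k\ge2$ and $b\ge1$, there are a marginal $P$, a prior on $\calP$, a learner and a separated set $B$ of $b$ sample sizes such that every known-marginal attack has
\[
\E_\calD\Gap_n(\calA,\calD)\ge c\min\{1,\sqrt{\lambda/b}\}\qquad\text{for every }n\in B .
\]
\end{theorem}

\begin{proof}
\emph{Data construction.} Let $m=\max\{\lceil b/\lambda\rceil,2^{16}\}$, $\tau=m^{-1/2}$ and $w=2^{\lambda-1}$. Since $2\le2^w\le k$, a label can encode either one sign or a string of $w$ signs. For $j\in[m]$, let $d_j=2^{\lambda j}$, draw an independent uniform secret $F_j\in\{\pm1\}^{d_j}$, and cut it into blocks of length $w$. There are two equally likely types of feature.
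\begin{itemize}
\item A \emph{key} feature consists of a uniform $j\in[m]$ and a uniform block position in $F_j$. Its label is the content of that block.
\item A \emph{main} feature is $(u_j,\sigma_j)_{j\in[m]}$, with independent uniform $u_j\in[d_j]$ and $\sigma_j\in\{\pm1\}$. Its label is a sign with mean $\frac14\sin\big(\tau\sum_j\sigma_jF_j(u_j)\big)$.
\end{itemize}
The sizes $2md_j2^{-i}$, for $j\in[m]$ and $0\le i<\lambda$, form a geometric progression with ratio $2$ and length $\lambda m\ge b$. Let $B$ consist of $b$ of them. Fix $n\in B$ and its index $j$, and write $d=d_j$ and $F=F_j$. Then $2md/w\le n\le2md$.

Let $O\subseteq[d]$ be the set of coordinates of $F$ shown by key samples. It is determined by $X$. Each block has probability $w/(2md)$, so $\E|O|\ge(1-1/e)d$.

Let $V$ consist of $X$ and all training labels except those of key samples with index $j$. We claim that
\begin{equation}\label{eq:smallinfo}
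I(F;V)\le d/15 .
\end{equation}
To see this, condition on $X$ and the other secrets, which are independent of $F$. Only the main labels remain unknown. Compare each of them, of mean $\mu$, with a sign of mean $\mu_0$, where $\mu_0$ omits the $j$th summand and so does not depend on $F$. The divergence is at most $(\mu-\mu_0)^2/(1-\mu_0^2)\le\tau^2/15$. The expected number of main samples is $n/2\le md$, which gives \eqref{eq:smallinfo}.

\emph{Learner.} The learner builds $\phi\in\{\pm1\}^d$. For $u\notin O$, $\phi(u)$ is a fresh uniform sign. For $u\in O$, it computes
\[
\beta_u=\E\big[F(u)\mid V,\ (F(u'))_{u'\in O,\,u'<u}\big].
\]
It sets $\phi(u)=F(u)$, except that if $\beta_uF(u)>0$ it flips this sign with probability $|\beta_u|/(1+|\beta_u|)$. Given $V$, the earlier coordinates of $F$ in $O$ and the earlier coins, the sign $\phi(u)$ is uniform and differs from $F(u)$ with probability $|\beta_u|/2$. Consequently \emph{$\phi$ is independent of $V$}. The released classifier predicts $\sigma_j\phi(u_j)$ on main features and a fixed string on key features.

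\emph{Test accuracy.} The chain rule, Pinsker's inequality and \eqref{eq:smallinfo} give $\E\sum_{u\in O}\beta_u^2\le2d/15$. By Cauchy--Schwarz,
\[
\frac1d\,\E\sum_{u\in[d]}\phi(u)F(u)=\frac1d\,\E\sum_{u\in O}(1-|\beta_u|)\ge1-\frac1e-\sqrt{\frac2{15}}\ge\frac14 .
\]
On a fresh main sample, the products $\sigma_iF_i(u_i)$ are independent uniform signs, even given the secrets, $\phi$ and $(u_i)$. Hence
\[
\E[yh(x)]=\tfrac14\sin\tau\,\cos^{m-1}\tau\cdot\frac1d\,\E\sum_u\phi(u)F(u)\ge\frac\tau{64},
\]
using $\sin\tau\ge\tau/2$ and $\cos^{m-1}\tau\ge1/2$. On key samples the expected accuracy is $2^{-w}$. So $\E\Acc_n\ge1/4+2^{-w-1}+\tau/256$.

\emph{Attack accuracy.} Given $X$, each main label is unbiased, because negating all the secrets negates its mean. Each key label is uniform on $2^w$ strings. For labels in $V$, both facts remain true given $(X,\phi)$. Labels outside $V$ make up an expected fraction $1/(2m)$ of the sample. So $\E\,\EAU_n\le1/4+2^{-w-1}+\tau^2/2$.

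Since $\tau\le1/256$, the expected gap is at least $\tau/512$. Finally, $\tau\ge2^{-8}\min\{1,\sqrt{\lambda/b}\}$.
\end{proof}

Averaging over $B$ shows that every attack has average gap at least $c\min\{1,\sqrt{\lambda/b}\}$ on some fixed distribution, so Theorem~\ref{thm:main} is tight in both $b$ and $k$. For $\eta\le c/2$, taking $b=\lfloor c^2\lambda/(4\eta^2)\rfloor$ shows that the count in Corollary~\ref{cor:scales}, in its prior-averaged form, is also tight.

\subsection{Hiding Labels at Small Test Error}

\begin{theorem}\label{thm:lbaccurate}
For all $k\ge2$, $\alpha\in(0,1/4]$ and sufficiently large $n$, there are a marginal $P$, a prior on $\calP$ and a learner such that $\Err_n(\calD)\le\alpha$ for every $\calD$ in the support of the prior, while every known-marginal attack has
\[
1-\E_\calD\EAU_n(\calA,\calD)\ge\frac1{24}\min\big\{1,\alpha\sqrt{\ln(k/\alpha)}\big\}.
\]
\end{theorem}

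\begin{proof}
\emph{Data construction.} Let $\calY=\{0,\dots,k-1\}$ and
\[
\ell=\log_2\frac{k-1}\alpha\ge\frac12\ln\frac k\alpha,\qquad d=\lfloor\alpha n\ell/8\rfloor,\qquad\mu=\min\{1/2,\alpha\sqrt{\ell/32}\}.
\]
Draw a uniform secret $F\in\{0,1\}^d$. There are three types of feature.
\begin{itemize}
\item With probability $1/2$, the feature is a \emph{table} $T:\{0,1\}^d\to\calY$ with label $T(F)$. Its entries are independent, and each takes every nonzero value with probability $\alpha/(k-1)$.
\item With probability $\mu$, it is a uniform \emph{cell} $u\in[d]$ with label $F(u)$.
\item Otherwise it is a dummy point with label $0$.
\end{itemize}

\emph{Learner.} The learner finds a string $\hat F$ consistent with all table samples. It predicts $\hat F(u)$ on cells that do not occur in $X$, and $0$ everywhere else.

With probability $1-o(1)$, at least $\alpha n/4$ table samples have nonzero labels. Given such labels, each string other than $F$ is consistent with probability at most $2^{-\alpha n\ell/4}$. A union bound over $2^d$ strings shows that $\hat F=F$ with probability $1-o(1)$. The expected number of cells in $X$ is at most $\mu n$, and each has probability $\mu/d$. So for every $F$,
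\[
\Err_n\le\alpha/2+\mu^2n/d+o(1)\le3\alpha/4+o(1)\le\alpha .
\]

\emph{Attack error.} Replacing $\hat F$ by $F$ changes the attack error by $o(1)$. After this change, $h$ depends only on $X$ and the bits of $F$ in cells outside $X$. Since $X$ is independent of $F$, every cell label in the training set is a uniform bit given $(X,h)$. The attack error is therefore at least $\mu/2-o(1)\ge\mu/3$. The claim follows from $\mu\ge\frac18\min\{1,\alpha\sqrt{\ln(k/\alpha)}\}$.
\end{proof}

\section{DISCUSSION AND CONCLUSION}

\citet{busa21} observed that label-DP models expose their training labels, and \citet{wu} attributed this to generalization itself. We have shown that their explanation is right for every learner, provided the adversary has unlabeled features and unlimited computation, and we have determined the size of the exceptions. Against weaker adversaries, absolute protection of labels is sometimes possible.

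The earlier impossibility results we know of rest on different assumptions. \citet{dworknaor} rule out absolute disclosure prevention by giving the adversary tailored auxiliary information about the data, whereas our adversary's side information is unlabeled. \citet{feldman} and \citet{brown} show that accurate learners must memorize on particular families of distributions, whereas our attacks cover all distributions and need no memorization. \citet{cormode} and \citet{kuboyama} attack specific kinds of release. For a known class that is finite or has small VC dimension, one can project $h$ onto the class and apply uniform convergence. A related argument gives model distillation with error about $2\alpha$ \citep{distill}. Without a class, running the learner on all labelings of a sample gives a cover \citep{benedek}, but its log-size is of order $n\ln k$, too large for a union bound to give Theorem~\ref{thm:main} or~\ref{thm:accurate}. On the defense side, \citet{calmon} and \citet{rassouli} study releases that are informative yet exactly independent of protected variables. The learner of Theorem~\ref{thm:lbmain} applies that idea, and Theorem~\ref{thm:lpn} borrows the idea of puncturing \citep{sahai}.

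Several tools in our attacks are also borrowed. Besides multilevel Monte Carlo, Theorem~\ref{thm:main} uses information-theoretic generalization bounds \citep{russo,xu}, the link between predictive information and learning curves \citep{bialek}, and an energy argument in the style of weak regularity \citep{frieze}. Theorem~\ref{thm:accurate} uses the stability of the exponential mechanism \citep{mcsherry} and a distribution-dependent Gibbs reference as in \citet{catoni}.

\paragraph{Limitations.} Our attacks come from a minimax argument and are not efficient. Assuming LPN this is unavoidable in general, but efficient attacks may exist for natural families of learners. The exceptional scales in Corollary~\ref{cor:scales} can cover all practical sample sizes, so for a single model the relevant statements are Lemma~\ref{lem:one} and Theorem~\ref{thm:accurate}. Our guarantees are averages over training examples and say nothing about a particular individual. Finally, the distributions on which labels can be hidden are artificial, and we do not know whether natural data admit such defenses.

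\appendix

\section{Proof of Theorem~\ref{thm:lpn}}\label{app:lpn}

Let $N=n^2d$. Draw a public uniform matrix $A\in\F_2^{N\times d}$ and a secret uniform $s\in\F_2^d$. A feature is a uniform index $u\in[N]$, and its label is $(As)_u$.

The learner solves the training equations for $s$. It succeeds with probability $1-o(1)$: the training indices are distinct except with probability $1/d$, and $2d$ uniform rows have full rank except with probability $2^{-d}$. It draws independent Bernoulli$(\alpha)$ noise $e$ and releases the table with $h(u)=(As+e)_u$ for $u\notin X$ and $h(u)=0$ for $u\in X$. Its expected test error is at most $\alpha+n/N+o(1)$.

At a cost of $o(1)$ in EAU, assume that the learner always has the true $s$. Let a polynomial-time attack have expected EAU $1/2+\kappa$. On input $(A,z)$, a distinguisher draws $X$, sets $h=z$ outside $X$ and $h=0$ on $X$, and runs the attack. It then picks a uniform $i\in[n]$ and accepts if $\hat\by_i=z_{X_i}$.

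If $z$ is uniform, then $z_{X_i}$ is independent of the attack's view, and the distinguisher accepts with probability $1/2$. If $z=As+e$, the attack's view has the correct law, and $e_{X_i}$ is independent of that view and of $s$. The distinguisher then accepts with probability $1/2+(1-2\alpha)\kappa$. By the LPN assumption, $\kappa$ is negligible. \qed

\section{Proof of Corollary~\ref{cor:samples}}\label{app:samples}

The adversary shuffles its $N$ features into a list $v=(v_1,\dots,v_N)$. Let $z=(z_1,\dots,z_N)$ be their labels, where the fresh features carry unobserved labels drawn from $\calD(\cdot|x)$. The labeled list has law $\calD^N$ for every $n$. Given the list, the positions of the training examples form a uniform $n$-tuple of distinct indices.

Consider the finite problem with feature space $[N]$, uniform marginal and deterministic labels $z$. Define its learner $\calM^v$ as follows: replace each index $i$ by $v_i$, run $\calM$, and restrict the resulting classifier to the list. The adversary knows $\calM^v$ and runs the attack that Theorem~\ref{thm:main} or~\ref{thm:accurate} provides for it. This attack can be chosen measurably. Indeed, at sizes up to $N$ the learner $\calM^v$ is a finite table of probabilities, and the map from tables to valid attacks has nonempty compact values and a closed graph.

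Let $\Acc^{v,z}_n$ and $\EAU^{v,z}_n$ be the two accuracies in the finite problem, where indices are drawn independently. Sampling $n$ indices with and without replacement differs by at most $n^2/(2N)$ in total variation. Also, all but $n$ entries of the list are fresh test examples for $h$. Therefore
\[
\big|\EAU_n(\calA,\calD)-\E\,\EAU^{v,z}_n\big|\le\frac{n^2}{2N},\qquad
\big|\Acc_n(\calD)-\E\,\Acc^{v,z}_n\big|\le\frac{n^2}{2N}+\frac nN .
\]
The conclusions of Theorems~\ref{thm:main} and~\ref{thm:accurate} hold for every $(v,z)$ and are linear in these accuracies. Averaging them over $(v,z)$ and inserting the two bounds proves the corollary. \qed

\end{document}
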